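\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\CPwL}{\mathrm{CPwL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Ups}{\Upsilon}

\title{Exact ReLU realization of planar refinement iterates\\
via homogeneous coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the refinement operator
\[
(Vf)(z)=\sum_{k\in\Z^2}c_k\,f(2z-k),\qquad z\in\R^2,
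\]
with a finitely supported real mask. Gantumur proved that the iterates \(V^ng\) of a compactly
supported continuous piecewise linear seed are computed exactly by ReLU networks of fixed width
and depth \(O(n)\). We give a short proof of this theorem.

The proof rests on one observation: on functions that vanish outside an open unit square,
\(V^n\) commutes with every homogeneous map, linear or not. It follows that the values at a point
of finitely many refined hat functions determine their values at the next level, through a
piecewise linear map independent of the level. The network iterates this map, and has depth
\(2n+4\). No digits, residual controller, selectors, clipping, memory or gluing are needed.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

A recurring question in neural-network approximation \cite{DHP} is which functions with very many
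affine pieces can be computed by small deep networks. Refinement iterates are a basic example.
After \(n\) refinement steps, a continuous piecewise linear (\(\CPwL\)) seed may have exponentially
many pieces. Nevertheless, Daubechies et al.\ \cite{refinable} showed that in one variable the
iterate is a ReLU network of fixed width and depth \(O(n)\). Gantumur \cite{tensor} obtained the
same conclusion for the planar operator
\begin{equation}
\label{eq:V}
(Vf)(z)=\sum_{k\in S}c_k\,f(2z-k),\qquad z\in\R^2,
\end{equation}
where \(S\subset\Z^2\) is finite and nonempty, and \(c_k\in\R\).

Both proofs express the iterate through a product of matrices chosen by the binary digits of the
input. The digits are discontinuous, and most of the work goes into making a continuous network
carry out the choice. In \cite{tensor} this involves two copies of the loop controller of
\cite{loop}, four terminal readouts, selectors of slope about \(2^n\), a product gadget, a
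distinction between good and bad orbits, and a gluing step. Later treatments in one variable use
two overlapping charts \cite{twochart} or reflection folding \cite{folding}.

Two further proofs cover the planar theorem, as a case of a result on general lattices with matrix
masks, forcing, and uniformly bounded weights. Gantumur and Bolorkhuu \cite{atlas} use an atlas of
the residual torus, a chart selector, and a memory from which the residual orbit is replayed
backward. Gantumur \cite{period} removes the dependence of the matrix on the point by periodizing
over a sparse sublattice. This is the simplest earlier proof known to us. Specialized to
\eqref{eq:V}, it still uses a controller on an embedded polyhedral torus, periodic cutoffs,
clipping against an amplitude bound at every step, and either backward replay or a second, adjoint
pass.

These arguments keep the residual point and the cascade amplitudes in separate variables, so the
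first must act on the second through a switch. We store them together, in homogeneous coordinates,
and then no switch is required.

\subsection{Main theorem}

Let \(\Ups_{W,L}(\ReLU;d,N)\) be the class of maps \(\R^d\to\R^N\) computed by ReLU networks with
at most \(L\) hidden layers, each of at most \(W\) neurons, and an affine output layer. Let \(p(g)\)
be the number of distinct affine components of a \(\CPwL\) function \(g\).

\begin{theorem}
\label{thm:main}
Let \(V\) be given by \eqref{eq:V}, and let \(g:\R^2\to\R\) be a \(\CPwL\) function of compact
support. Choose an integer \(M\ge1\) with
\[
\supp g\subset[-M,M]^2,\qquad S\subset[-M+1,M-1]^2.
\]
Then there is a constant \(C_0\), depending only on \(M\) and \(p(g)\), such that
\[
V^ng\in\Ups_{C_0,\,2n+4}(\ReLU;2,1),\qquad n\ge1.
\]
For a fixed mask and seed, the weights and biases can be bounded independently of \(n\).
\end{theorem}

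This contains \cite[Theorem~1.1]{tensor}, including the dependence of its constants. Indeed, if
\(\supp g\subset[0,L_1]\times[0,L_2]\), then \(M\) can be chosen in terms of \(L_1\), \(L_2\) and
the mask support, and \(2n+4\le C_1n\) with \(C_1=6\). We do not need the hypothesis that \(V\)
preserves this rectangle. Its removal and the bound on the weights are already in \cite{atlas};
the contribution here is the proof.

\subsection{Proof idea and scope}

Let \(\lambda_v\) be the hat functions of a triangular mesh of step \(\frac13\). The state of the
network after \(n\) steps is the finite vector \(U_n(z)=(V^n\lambda_v(z))_v\). First, we write any
\(\CPwL\) function \(f\) supported in \([-M,M]^2\) as a sum of homogeneous \(\CPwL\) functions of at
most three neighboring hats. Second, neighboring hats vanish outside a common open unit square, so
\(V^n\) passes through these homogeneous functions. Hence \(V^nf=D_f\circ U_n\), with \(D_f\)
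independent of \(n\). Finally, the choice \(f=V\lambda_v\) gives the step from \(U_n\) to
\(U_{n+1}\), and the choice \(f=g\) gives the output.

Several ingredients are borrowed. The use of functions supported within a unit cell goes back to
the special functions of \cite{refinable}, and the order \(V^{n+1}=V^nV\) corresponds to the adjoint
recursion used there and in \cite{tensor}. Overlapping unit cells appear as charts in
\cite{twochart,atlas}. The function \(s\,f(w/s)\) below is the perspective of convex analysis,
taken for both signs of \(s\). Generating piecewise linear functions from hats by homogeneous
operations is familiar from the theory of vector lattices \cite{Beynon}. Our alternating sum is an
Euler characteristic count; a different vertex--edge--face decomposition is used for planar
networks in \cite{Zanotti}. What we believe to be new is the commutation of \(V^n\) with this
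representation, and the closed recursion for \(U_n\) that results.

The only result used without proof is a general representation of a single \(\CPwL\) function by
maxima of affine functions. It is applied only to functions that do not depend on \(n\).

\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up networks, the operator and the mesh. Section~\ref{sec:readout}
proves the identity \(V^nf=D_f\circ U_n\). Section~\ref{sec:recursion} deduces
Theorem~\ref{thm:main}, and Section~\ref{sec:conclusions} comments on other settings.

\section{Preliminaries and notation}
\label{sec:prelim}

\subsection{Network classes and \texorpdfstring{\(\CPwL\)}{CPwL} functions}

A function \(h:\R^d\to\R\) is \(\CPwL\) if it is continuous and \(\R^d\) is a finite union of closed
convex polyhedra, with nonempty interiors, on each of which \(h\) is affine. The affine functions
that occur are its \emph{components}, and \(p(h)\) is their number. For compactly supported
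functions, this agrees with the locally finite definition in \cite{tensor}.

When networks of equal depth are run in parallel, their widths add. When networks are composed,
their depths add and the width is the larger of the two. Affine maps at the input or output cost
nothing.

We use the following theorem of Wang and Sun \cite{WS}, in the form proved by Koutschan, Moser,
Ponomarchuk and Schicho \cite{KMPS}: \emph{every \(\CPwL\) function on \(\R^d\) is a linear
combination of maxima of at most \(d+1\) of its components.} For \(d\le3\), repeating arguments if
necessary, we get a combination of at most \(p(h)^4\) maxima of four affine functions. Since
\[
\max(a,b)=\ReLU(a-b)+\ReLU(b)-\ReLU(-b),
\]
each such maximum takes two hidden layers, of widths \(6\) and \(3\). Thus
\begin{equation}
\label{eq:two-layers}
h\in\Ups_{6p(h)^4,\,2}(\ReLU;d,1)\qquad\text{for every \(\CPwL\) function \(h\) on \(\R^d\),
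\(d\le3\).}
\end{equation}

\subsection{The refinement operator and the support window}

Fix \(V\) and \(M\) as in Theorem~\ref{thm:main}, and put \(K:=[-M,M]^2\). We let \(V\) act on
vector-valued functions coordinate by coordinate. For each \(n\ge0\) there are real numbers
\(a_{n,k}\), finitely many of them nonzero, such that for every function \(f\),
\begin{equation}
\label{eq:Vn}
(V^nf)(z)=\sum_{k\in\Z^2}a_{n,k}\,f(2^nz-k).
\end{equation}
This follows by induction, since \(V\) sends \(f(2^n\cdot{}-k)\) to
\(\sum_{j\in S}c_j\,f(2^{n+1}\cdot{}-2^nj-k)\). The values of the \(a_{n,k}\) will play no role.

\subsection{The mesh and its hat functions}

Cut each grid square \(v_0+[0,\frac13]^2\), \(v_0\in\frac13\Z^2\), along its diagonal of slope one.
In the resulting triangulation of \(\R^2\), every edge lies in two triangles, and every vertex lies
in six edges and six triangles. A \emph{simplex} \(\sigma\) is a vertex, an edge or a triangle. We
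identify it with its set of vertices, so that \(\dim\sigma=|\sigma|-1\). Put
\[
I:=K\cap\tfrac13\Z^2,\qquad N:=|I|=(6M+1)^2,
\]
and let \(\Sigma\) be the finite set of simplices \(\sigma\subset I\).

The hat function \(\lambda_v\) is affine on each triangle, equals \(1\) at the vertex \(v\), and
equals \(0\) at the other vertices. It is nonnegative, has seven components, and vanishes outside
the open square \(v+(-\frac13,\frac13)^2\). For a simplex \(\sigma\), define
\[
b_\sigma:\R^2\to\R^3,\qquad b_\sigma(z):=\sum_{v\in\sigma}\lambda_v(z)\,(v,1),
\]
and put \(b_\varnothing:=0\). If \(T\) is a triangle and \(z\in\conv T\), then the numbers
\(\lambda_v(z)\), \(v\in T\), are the barycentric coordinates of \(z\), and all other hats vanish at
\(z\). Therefore
\begin{equation}
\label{eq:bary}
b_T(z)=(z,1),\qquad b_\sigma(z)=b_{\sigma\cap T}(z),\qquad z\in\conv T.
\end{equation}

\section{Homogeneous coordinates and exact readout}
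\label{sec:readout}

Throughout this section, \(f:\R^2\to\R\) is a \(\CPwL\) function supported in \(K\). We express
\(f\) in terms of the hats, and show that the expression remains valid after refinement.

\subsection{The homogeneous extension}

For \((w,s)\in\R^2\times\R\), define
\[
\widehat f(w,s):=
\begin{cases}
s\,f(w/s),& s\ne0,\\
0,& s=0.
\end{cases}
\]
Directly from the definition, we have \(\widehat f(z,1)=f(z)\) and
\begin{equation}
\label{eq:hom}
\widehat f(t\xi)=t\,\widehat f(\xi),\qquad \xi\in\R^3,\quad t\in\R.
\end{equation}
Note that \(t\) may be negative or zero.

\begin{lemma}[Homogeneous extension]
\label{lem:extension}
The function \(\widehat f\) is \(\CPwL\) on \(\R^3\), and \(p(\widehat f)\le p(f)\).
\end{lemma}

\begin{proof}
Continuity is clear where \(s\ne0\). Where \(s=0\), it follows from
\(|\widehat f(w,s)|\le|s|\,\|f\|_\infty\). Cover \(\R^2\) by finitely many convex polyhedra \(P\) on
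which \(f(z)=\alpha_P\cdot z+\beta_P\). The two sets
\(\{(w,s):\pm s>0,\ w/s\in P\}\) are each given by finitely many linear inequalities, and on them
\(\widehat f(w,s)=\alpha_P\cdot w+\beta_Ps\). By continuity, this formula holds on their closures.
As \(P\) varies, these closures are finitely many polyhedra covering \(\R^3\).
\end{proof}

\subsection{Decomposition over the simplices}

\begin{lemma}[Alternating decomposition]
\label{lem:decomposition}
On all of \(\R^2\), we have
\begin{equation}
\label{eq:decomposition}
f=\sum_{\sigma\in\Sigma}(-1)^{\dim\sigma}\,\widehat f\circ b_\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Fix \(z\in\R^2\). A simplex \(\sigma\notin\Sigma\) lies in a grid square not contained in \(K\). Such
a square misses the interior of \(K\), so \(f=0\) on \(\conv\sigma\). Since the hats are nonnegative,
\(b_\sigma(z)=s\,(y,1)\) for some \(s\ge0\) and \(y\in\conv\sigma\), and hence
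\(\widehat f(b_\sigma(z))=s\,f(y)=0\). We may therefore extend the sum to all simplices of the mesh.

Choose a triangle \(T\) with \(z\in\conv T\). By \eqref{eq:bary}, the term of \(\sigma\) is
\((-1)^{\dim\sigma}\widehat f(b_\tau(z))\), where \(\tau=\sigma\cap T\). It vanishes if
\(\tau=\varnothing\). We group the remaining terms by \(\tau\):
\begin{center}
\begin{tabular}{l|l|l}
\(\tau\) & simplices \(\sigma\) with \(\sigma\cap T=\tau\) & sum of signs\\ \hline
a vertex of \(T\) & \(\tau\), four edges and three triangles & \(1-4+3=0\)\\
an edge of \(T\) & \(\tau\) and the other triangle containing it & \(-1+1=0\)\\
\(T\) & \(T\) & \(1\)
\end{tabular}
\end{center}
In the first row, of the six edges and six triangles at \(\tau\), we have excluded two edges of
\(T\), the triangle \(T\), and its neighbors across those two edges. The sum is thus
\(\widehat f(b_T(z))=\widehat f(z,1)=f(z)\).
\end{proof}

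\subsection{Commutation with refinement}

The following lemma is the central step, and explains the choice of the mesh size \(\frac13\).

\begin{lemma}[Commutation]
\label{lem:commutation}
For every simplex \(\sigma\) and every \(n\ge0\), we have
\[
V^n(\widehat f\circ b_\sigma)=\widehat f\circ(V^nb_\sigma).
\]
\end{lemma}

\begin{proof}
Let \(v_0+[0,\frac13]^2\) be a grid square containing \(\sigma\). Then \(b_\sigma\) vanishes outside
the open unit square \(v_0+(-\frac13,\frac23)^2\). For fixed \(z\), this square contains at most one
of the points \(2^nz-k\), \(k\in\Z^2\). So there is an index \(m\in\Z^2\) such that
\(b_\sigma(2^nz-k)=0\) for all \(k\ne m\). Put \(\xi:=b_\sigma(2^nz-m)\). Using \eqref{eq:Vn},
\(\widehat f(0)=0\) and \eqref{eq:hom}, we obtain
\[
V^n(\widehat f\circ b_\sigma)(z)
=a_{n,m}\,\widehat f(\xi)
=\widehat f(a_{n,m}\,\xi)
=\widehat f\bigl((V^nb_\sigma)(z)\bigr).
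\qedhere
\]
\end{proof}

\subsection{The readout formula}

Define the state \(U_n:\R^2\to\R^I\) and the readout \(D_f:\R^I\to\R\) by
\[
U_n:=(V^n\lambda_v)_{v\in I},
\qquad
D_f(u):=\sum_{\sigma\in\Sigma}(-1)^{\dim\sigma}\,
\widehat f\Bigl(\sum_{v\in\sigma}u_v\,(v,1)\Bigr).
\]

\begin{proposition}[Exact readout]
\label{prop:readout}
We have \(D_f\in\Ups_{6|\Sigma|p(f)^4,\,2}(\ReLU;N,1)\), and
\[
V^nf=D_f\circ U_n,\qquad n\ge0.
\]
\end{proposition}

\begin{proof}
Each of the \(|\Sigma|\) terms of \(D_f\) is a linear map followed by \(\pm\widehat f\), so the first
claim follows from Lemma~\ref{lem:extension} and \eqref{eq:two-layers}. For the second, apply
\(V^n\) to \eqref{eq:decomposition} and use Lemma~\ref{lem:commutation} to get
\[
V^nf=\sum_{\sigma\in\Sigma}(-1)^{\dim\sigma}\,\widehat f\circ(V^nb_\sigma).
\]
By linearity, \((V^nb_\sigma)(z)=\sum_{v\in\sigma}u_v\,(v,1)\) with \(u=U_n(z)\). The right-hand side
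is therefore \(D_f\circ U_n\).
\end{proof}

\begin{remark}
The index \(m\) in Lemma~\ref{lem:commutation} is a discontinuous function of \(z\), and plays the
part of the digits in the earlier proofs. The network computes neither \(m\) nor \(a_{n,m}\). It
sees only the product \(a_{n,m}\xi=(V^nb_\sigma)(z)\), which is continuous in \(z\), and by
homogeneity this product suffices.
\end{remark}

\section{Recursive realization}
\label{sec:recursion}

We now apply the readout formula twice: to dilated hats, and to the seed.

\subsection{The update block}

For \(v\in I\) and \(k\in S\), put \(\lambda_{v,k}(z):=\lambda_v(2z-k)\). This is a \(\CPwL\) function
with seven components. It is supported in \(K\), because \(\lambda_{v,k}(z)\ne0\) implies
\begin{equation}
\label{eq:window}
2\|z\|_\infty<\|v\|_\infty+\|k\|_\infty+\tfrac13<2M.
\end{equation}
Hence we may define
\[
F:\R^I\to\R^I,\qquad
F(u)_v:=\sum_{k\in S}c_k\,D_{\lambda_{v,k}}(u).
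\]

\begin{proposition}[One-step recursion]
\label{prop:recursion}
For every \(n\ge0\), we have \(U_{n+1}=F\circ U_n\).
\end{proposition}

\begin{proof}
Let \(v\in I\). Since \(V\lambda_v=\sum_{k\in S}c_k\lambda_{v,k}\),
Proposition~\ref{prop:readout} gives
\[
V^{n+1}\lambda_v
=V^n(V\lambda_v)
=\sum_{k\in S}c_k\,V^n\lambda_{v,k}
=\sum_{k\in S}c_k\,D_{\lambda_{v,k}}\circ U_n.
\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:readout} with \(f=g\), and Proposition~\ref{prop:recursion}, we have
\begin{equation}
\label{eq:factorization}
V^ng=D_g\circ\underbrace{F\circ\cdots\circ F}_{n\text{ times}}\circ\,U_0
\qquad\text{on }\R^2.
\end{equation}
By \eqref{eq:two-layers} and Proposition~\ref{prop:readout}, the maps \(U_0=(\lambda_v)_{v\in I}\),
\(F\) and \(D_g\) are computed by networks with two hidden layers, of widths at most
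\[
6\cdot7^4N,\qquad 6\cdot7^4N\,|S|\,|\Sigma|,\qquad 6\,|\Sigma|\,p(g)^4,
\]
respectively. The numbers \(N\), \(|S|\) and \(|\Sigma|\) are bounded in terms of \(M\), so these
widths have a common bound \(C_0\) depending only on \(M\) and \(p(g)\). Composing the \(n+2\)
networks in \eqref{eq:factorization} gives width at most \(C_0\) and depth \(2n+4\).

Every affine layer of the composite is either a layer of one of the three fixed networks, or the
composition of an output layer with an input layer of these networks. The weights and biases
therefore lie in a finite set independent of \(n\).
\end{proof}

\section{Conclusions and outlook}
\label{sec:conclusions}

The planar realization theorem follows from the factorization \eqref{eq:factorization}. Its input
block depends only on the window, its repeated block only on the window and the mask, and its
output block only on the window and the seed. In particular, a single recurrent network produces
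the values \(g(z),Vg(z),V^2g(z),\dots\) in order, without the final level being fixed in advance.

The dyadic dilation was used only for the expansion \eqref{eq:Vn} and the support estimate
\eqref{eq:window}. The dimension was used in an essential way only for the count in
Lemma~\ref{lem:decomposition} and the depth in \eqref{eq:two-layers}. We therefore expect the
argument to adapt to the general lattice setting of \cite{atlas,period}, with a window suited to the
dilation and with the Euler relation for links in place of the count. That extension is not carried
out here.

\end{document}
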